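# A Short Proof of the Regret and Throughput Guarantees for Learning to Schedule Tasks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Fang proposed a virtual-queue policy for scheduling tasks with unknown rewards and completion times under a deadline and a throughput requirement. Their main theorem gives it regret $\tilde O(\sqrt T)$ and zero constraint violation. We give a short, self-contained proof of this theorem for the same policy. The existing analysis bounds the running maximum of the virtual queue in order to bound the regret. We use a Lyapunov function of bounded slope, with which the regret bound needs no estimate of the queue. All sums are taken directly to the random final trial. Wald's identity and Hoeffding's bounds are the only probabilistic tools, and the constants are explicit.**

## I. Introduction

A controller runs tasks one after another until a time budget $T$ is spent. It chooses each task from $K$ types whose rewards and durations have unknown distributions. A task that reaches the deadline $d$ is interrupted and earns nothing. The controller wants a large total reward, and it must complete at least $\alpha T$ tasks in expectation.

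Liu and Fang [12] solve this problem with an optimistic index policy. A virtual queue $Q_n$ records the throughput deficit, and $Q_n/V$ acts as a Lagrange multiplier, where $V$ is a tuning parameter. Their main result [12, Theorem 2] bounds the regret and the constraint violation of this policy.

Their proof uses two propositions, a corollary and seven lemmas, and draws on renewal theory and Hajek's drift theorem. The central difficulty is that the estimation error is multiplied by $Q_n$, which is unbounded and depends on the same samples. This leads to an estimate of $E[\max_n Q_n]$.

Our proof makes three simplifications.

- **The regret is bounded without bounding the queue.** When $Q_n/V$ exceeds a constant $\Lambda$, the chosen arm has a surplus of throughput, except on a few trials. We can therefore analyze it with the multiplier $\Lambda$. The matching Lyapunov function is quadratic near zero and linear thereafter.
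- **The random horizon is handled exactly.** Wald's identity and weak duality replace the optimal stationary policy, Lorden's inequality, the tail bound on the number of trials, and the regret decomposition at a deterministic horizon.
- **All bad trials are treated alike.** Initial exploration, wide confidence intervals and failed confidence bounds each cost a constant per trial, so it suffices to count them.

The violation bound then follows from a short exponential-moment calculation. No lemma of [12] is used.

### A. Related work

**Learning-aided Lyapunov optimization.** The closest predecessor of [12] is the LyOn algorithm of Cayci, Zheng and Eryilmaz [5]. Its analysis also uses a stationary benchmark, a tail bound on the number of trials, Hajek's results [9] and a maximal inequality for the queue. Both papers build on the drift-plus-penalty method [14]. Tightening the constraint to obtain zero violation appears in [13]. There the costs are seen before acting, so the queue does not multiply an estimation error.

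**Bounded multipliers.** Efroni, Mannor and Pirotta [7] and Zhou and Ji [16] obtain short analyses by projecting the multiplier onto a bounded interval. This changes the algorithm, and the cumulative estimation error enters the violation bound. Our truncation is suggested by theirs, but takes place only in the analysis. Bernasconi, Castiglioni and Celli [3] avoid projection by proving that the multipliers stay bounded. Sarkar and Sinha [15] use general convex Lyapunov functions whose derivative is the multiplier that the algorithm actually applies.

**Classical ingredients.** Our Lyapunov function is Huber's loss [11], and the exponential calculation is an elementary form of Hajek's argument [9]. Duality bounds and Wald's identity are standard for budgeted bandits [2], [4]. Testing a ratio through a linear combination goes back to Fieller [8], and the counting of trials follows the usual UCB analysis [1]. Our contribution is the truncation step in Lemma 3 and the proof that it permits.

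## II. Problem formulation

We use the model of [12], with $T\ge2$ and $\alpha\ge0$. At trial $n$, arm $k$ has completion time $X_{k,n}>0$ and reward $R_{k,n}\in[0,R_{\max}]$. These pairs are independent across arms and i.i.d. over trials. The two coordinates may be correlated, and $X_{k,n}$ may be heavy-tailed.

After choosing arm $I_n$, the controller observes
$$S_n=\min\{X_{I_n,n},d\},\qquad Y_n=\mathbf I\{X_{I_n,n}\le d\},\qquad Z_n=R_{I_n,n}Y_n .$$
Policies may randomize but cannot see the future. We write $E_n$ for expectation given the first $n-1$ trials and the choice $I_n$. A quantity determined by this information is *predictable*.

The mean duration $x_k$, reward rate $r_k$ and completion rate $c_k$ of arm $k$ are defined by
$$E_nS_n=x_k,\qquad E_nZ_n=r_kx_k,\qquad E_nY_n=c_kx_k\qquad\text{on }\{I_n=k\}. \tag{1}$$
Let $x_k\ge x_{\min}>0$, $r_k\le r_{\max}$ and $c_k\le c_{\max}$ for all $k$. These three constants may be the exact extrema or any valid bounds.

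The last trial is $N=\inf\{n:S_1+\dots+S_n>T\}$. **A sum without limits runs over $1\le n\le N$.** The performance measures are
$$\mathrm{Vio}(T)=\alpha-\frac1T E\sum Y_n,\qquad \mathrm{Regret}(T)=\mathrm{OPT}(T)-E\sum Z_n .$$
Here $\mathrm{OPT}(T)$ is the supremum of $E\sum Z_n$ over all policies with $\mathrm{Vio}(T)\le0$, including those that know the distributions.

**Assumption 1 (Slater condition).** There are $\epsilon>0$ and an arm $k$ with $(c_k-\alpha)x_k\ge\epsilon$.

We use the abbreviations
$$\gamma=\frac\epsilon d,\qquad a=1+r_{\max},\qquad b=1+c_{\max},\qquad \Lambda=\frac{10a}{\gamma},\qquad G=r_{\max}+\alpha\Lambda,$$
$$D=\max\{1,d,R_{\max}\},\qquad \bar T=T+d,\qquad L=\log(\bar T/x_{\min}).$$
The arm in Assumption 1 has $c_k\ge\alpha+\gamma$. In particular, $\alpha+\gamma\le c_{\max}<b$.

## III. Upper bound for the optimal offline policy

We first record Wald's identity in the form that we need.

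**Lemma 1.** Under any policy, $EN\le\bar T/x_{\min}$ and $E\log N\le L$. If the variables $A_n$ are uniformly bounded and $A_n$ is determined by the first $n$ trials, then
$$E\sum A_n=E\sum E_nA_n. \tag{2}$$

*Proof.* The event $\{n\le N\}$ is predictable, so for $A_n\ge0$ the identity holds term by term. Taking $A_n=S_n$ gives
$$x_{\min}EN\le E\sum x_{I_n}=E\sum S_n\le\bar T. \tag{3}$$
Since $EN<\infty$, identity (2) extends to signed $A_n$ by linearity. Jensen's inequality gives $E\log N\le L$. ∎

Define the Lagrangian of arm $k$, its maximum over arms, and a benchmark rate:
$$\ell_k(\lambda)=r_k+\lambda(c_k-\alpha),\qquad g(\lambda)=\max_k\ell_k(\lambda),\qquad r^*=\min_{0\le\lambda\le\Lambda}g(\lambda).$$
Assumption 1 gives $g(\lambda)\ge\gamma\lambda$ for $\lambda\ge0$. Hence $0\le r^*\le g(0)\le r_{\max}$.

**Proposition 1.** $\mathrm{OPT}(T)\le r^*T+Gd$.

*Proof.* Let $\lambda$ attain $r^*$. For any policy with $\mathrm{Vio}(T)\le0$, equations (1) and (2) give
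$$\begin{aligned}
E\sum Z_n&\le E\sum(Z_n+\lambda Y_n)-\lambda\alpha T\\
&=E\sum\ell_{I_n}(\lambda)S_n+\lambda\alpha\Big(E\sum S_n-T\Big)\le r^*(T+d)+\Lambda\alpha d.\qquad∎
\end{aligned}$$

## IV. Online Lyapunov-based policy

Let $h_k(n)$ be the number of pulls of arm $k$ before trial $n$. Let $\tilde r_k(n)$ be the total reward from those pulls divided by their total duration, and define $\tilde c_k(n)$ in the same way from completions. Set
$$w_k(n)=\frac1{x_{\min}}\sqrt{\frac{2\beta\log n}{h_k(n)}},\qquad \hat r_k(n)=\tilde r_k(n)+a\,w_k(n),\qquad \hat c_k(n)=\tilde c_k(n)+b\,w_k(n).$$

> **Algorithm 1: the policy $\pi^{\mathrm{on}}$ of [12, Algorithm 2]**
>
> **Input:** $V>0$, $\delta\ge0$, $\beta\ge1$, $\beta_0>0$.
>
> 1. Pull each arm $m=\lceil\beta_0\log^2T\rceil$ times, with $Q_1=\dots=Q_{Km+1}=0$.
> 2. At each trial $n>Km$, choose $I_n\in\arg\max_k\{V\hat r_k(n)+Q_n\hat c_k(n)\}$. Then set $Q_{n+1}=[Q_n+\xi_n]^+$, where $\xi_n=(\alpha+\delta)S_n-Y_n$.
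>
> In either phase, stop after trial $N$.

This is the index (13) of [12], where the term printed as $Q_n\tilde r_k(n)$ is a misprint for $Q_n\tilde c_k(n)$. Put $B=1+(\alpha+\delta)d$, so that $\xi_n\in[-1,B-1]$.

**Theorem 1.** Let Assumption 1 hold and let $\beta\ge D^2$. Define
$$\bar\delta=\min\{\delta,\gamma/2\},\qquad \Theta=Kd\Big(m+\frac{128\beta b^2L}{\gamma^2x_{\min}^2}+3\Big).$$
For every $T\ge2$, the policy $\pi^{\mathrm{on}}$ satisfies
$$\mathrm{Regret}(T)\le\frac{B^2\bar T}{2Vx_{\min}}+\Lambda\delta\bar T+\frac{4(a+\Lambda b)}{x_{\min}}\sqrt{2\beta Kd\,\bar TL}+G(\Theta+d), \tag{4}$$
$$T\cdot\mathrm{Vio}(T)\le\Lambda V-\bar\delta T+c_{\max}\Theta+B+\frac{B^2L}{\gamma x_{\min}}. \tag{5}$$

We call $\alpha,d,\epsilon,R_{\max},r_{\max},c_{\max},x_{\min}$ the *model parameters*.

**Corollary 1 (Theorem 2 of [12]).** Let Assumption 1 hold, let $\beta\ge1$ and $0\le\delta\le1$, and suppose that
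$$T>\exp\Big\{\frac{8\beta d^2(1+c_{\max})^2}{\epsilon^2x_{\min}^2\beta_0}\Big\}. \tag{6}$$
Then $\pi^{\mathrm{on}}$ satisfies
$$\mathrm{Regret}(T)=O\Big(\frac TV+\delta T+\sqrt{\beta KT\log T}+K\beta_0\log^2T\Big),$$
$$\mathrm{Vio}(T)\le O\Big(\frac{V+K\beta_0\log^2T}{T}\Big)-\Omega(\delta).$$
In particular, $V=\sqrt T$ and $\delta=2\Lambda/\sqrt T$ give regret $\tilde O(\sqrt T)$ and $\mathrm{Vio}(T)\le-\Lambda/(2\sqrt T)$ for all large $T$.

For $\beta\ge D^2$, the implied constants depend only on the model parameters. For $1\le\beta<D^2$, they may also depend on the instance and on $\beta,\beta_0$.

**Remark 1 (Comparison with the statement in [12]).**

(a) The bounds in [12] display some functions of the model parameters inside $O(\cdot)$ and absorb others. For example, the step from (33) to (34) there absorbs a factor $1/\epsilon$ in the square-root term. Example 2 in Appendix B shows that this factor is unavoidable. Inequalities (4) and (5) display every factor.

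(b) The condition $\beta\ge D^2$ is the condition $\beta\ge1$ of [12] adjusted to the scale of the observations. Some adjustment is necessary for constants that depend only on the model parameters, as Example 1 shows. Appendix A covers smaller $\beta$.

(c) No range for $\delta$ is stated in [12], but its proof uses $\delta\le\epsilon/(2d)$. In that range $\bar\delta=\delta$. Any fixed upper bound can replace $\delta\le1$ in Corollary 1.

## V. Analysis

Write $w_n=w_{I_n}(n)$. Call trial $n$ *regular* if the following hold:

1. $n>Km$;
2. $w_n\le\gamma/(8b)$, which implies $w_n\le1/8$;
3. $\hat r_k(n)\ge r_k$ and $\hat c_k(n)\ge c_k$ for every $k$, and the chosen arm satisfies $\hat r_{I_n}(n)\le r_{I_n}+2aw_n$ and $\hat c_{I_n}(n)\le c_{I_n}+2bw_n$.

Regularity is predictable. We also define the truncated multiplier and the gap at that multiplier:
$$\phi(\lambda)=\min\{\lambda^+,\Lambda\},\qquad \lambda_n=\phi(Q_n/V),\qquad \Delta_n=r^*-\ell_{I_n}(\lambda_n).$$
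Because of the truncation, $\Delta_n\le G$ on every trial, however large the queue is.

### A. Preliminary technical lemmas

**Lemma 2 (Irregular trials).** If $\beta\ge D^2$, the expected total duration of the irregular trials up to $N$ is at most $\Theta$.

*Proof.* Each trial lasts at most $d$, so it suffices to count. Condition 1 fails at most $Km$ times.

If condition 2 fails at a later trial $n\le N$, then
$$1\le h_{I_n}(n)<\frac{128\beta b^2\log N}{\gamma^2x_{\min}^2}.$$
Each pair $(I_n,h_{I_n}(n))$ occurs at most once. By Lemma 1, the expected number of these trials is at most $128K\beta b^2L/(\gamma x_{\min})^2$.

For condition 3, note that the successive observations of one arm are i.i.d., since arms are chosen predictably. Let $\tilde r_{k,h}$ be the empirical reward rate from the first $h$ observations of arm $k$. We claim that, for $w>0$,
$$P\{\tilde r_{k,h}<r_k-aw\}\le\exp\Big(-\frac{3hw^2x_{\min}^2}{2D^2}\Big), \tag{7}$$
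and that $P\{\tilde r_{k,h}>r_k+aw\}$ obeys the same bound when $w\le1/8$.

Let $u=r_k\mp aw$ be the threshold in question. The event is empty if $u<0$. Otherwise $1\le1+u\le9a/8$, so for one pull of arm $k$ the variable $Z-uS$ lies in an interval of length $s=9aD/8$. Its mean $\mu=(r_k-u)x_k$ has $|\mu|\ge awx_{\min}$. The event says that a sum of $h$ independent copies of $Z-uS$ has the sign opposite to $\mu$. Hoeffding's inequality [10] bounds this probability by $\exp(-2h\mu^2/s^2)$, which proves the claim because $2(8/9)^2>3/2$. The same argument, with $Y$ and $b$, applies to completion rates.

For $w=\sqrt{2\beta\log n/h}\,/x_{\min}$, the right side of (7) is at most $n^{-3}$. Take a union bound over the four types of deviation, the arms $k$ and the counts $h<n$. The expected number of trials that satisfy conditions 1 and 2 but fail condition 3 is then at most $4K\sum_{n\ge2}n^{-2}<3K$. ∎

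**Lemma 3 (Regular trials).** On a regular trial:

(a) if $Q_n>\Lambda V$, then $c_{I_n}\ge\alpha+5\gamma/8$ and $\Delta_n\le0$;

(b) for every value of $Q_n$, we have $\Delta_n\le2(a+\Lambda b)w_n$.

*Proof.* Put $\lambda=Q_n/V$. The chosen arm maximizes $\hat r_k(n)+\lambda\hat c_k(n)$, so condition 3 gives
$$\ell_{I_n}(\lambda)\ge g(\lambda)-2(a+\lambda b)w_n. \tag{8}$$
If $\lambda\le\Lambda$, then $\lambda_n=\lambda$ and $g(\lambda)\ge r^*$, which proves (b).

If $\lambda>\Lambda$, divide (8) by $\lambda$ and use $g(\lambda)\ge\gamma\lambda$ and condition 2:
$$c_{I_n}-\alpha\ge\gamma-2bw_n-\frac{r_{\max}+2aw_n}{\Lambda}\ge\gamma-\frac\gamma4-\frac\gamma8=\frac{5\gamma}8.$$
Hence $\ell_{I_n}(\Lambda)\ge5\gamma\Lambda/8>r_{\max}\ge r^*$. This proves (a) and the remaining case of (b). ∎

### B. Proof of Theorem 1

**Regret.** Take the Lyapunov function
$$H(q)=\int_0^q\phi(v/V)\,dv,\qquad q\in\mathbb R.$$
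It is nonnegative, it satisfies $H(q^+)=H(q)$, and its derivative is $(1/V)$-Lipschitz. Therefore
$$H(Q_{n+1})\le H(Q_n)+\lambda_n\xi_n+\frac{B^2}{2V}.$$
This also holds during initial exploration, where $Q_n=Q_{n+1}=\lambda_n=0$. Summing gives, on every sample path,
$$-\sum\lambda_n\xi_n\le\frac{B^2N}{2V}. \tag{9}$$

By (1) and the definition of $\Delta_n$,
$$E_n[r^*S_n-Z_n]=E_n[\Delta_nS_n+\delta\lambda_nS_n-\lambda_n\xi_n].$$
Sum this identity using (2). Proposition 1, inequality (9) and $T<\sum S_n\le\bar T$ then yield
$$\mathrm{Regret}(T)\le Gd+E\sum\Delta_nS_n+\Lambda\delta\bar T+\frac{B^2\bar T}{2Vx_{\min}}. \tag{10}$$

By Lemma 2, the irregular trials contribute at most $G\Theta$ to $E\sum\Delta_nS_n$. By Lemma 3(b) and (2), the regular trials contribute at most $2(a+\Lambda b)\,E\sum_{Km<n\le N}x_{I_n}w_n$.

Let $N_k$ be the total number of pulls of arm $k$. Since $\sum_{h=1}^jh^{-1/2}\le2\sqrt j$, the Cauchy–Schwarz inequality gives
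$$\sum_{Km<n\le N}x_{I_n}w_n\le\frac{2\sqrt{2\beta\log N}}{x_{\min}}\sum_{k=1}^Kx_k\sqrt{N_k}\le\frac{2\sqrt{2\beta Kd}}{x_{\min}}\sqrt{\log N\cdot\sum x_{I_n}}.$$
By Cauchy–Schwarz again, Lemma 1 and (3), the last square root has expectation at most $\sqrt{L\bar T}$. Substituting into (10) proves (4).

**Constraint violation.** We track the throughput deficit, charging time only on regular trials:
$$U_1=0,\qquad U_{n+1}=U_n+(\alpha+\bar\delta)S_n\,\mathbf I\{n\text{ is regular}\}-Y_n.$$
By induction, $U_n\le Q_n$. Since $\sum S_n>T$ and $\alpha+\bar\delta\le c_{\max}$, Lemma 2 gives
$$T\cdot\mathrm{Vio}(T)\le EU_{N+1}-\bar\delta T+c_{\max}\Theta. \tag{11}$$

Put $\theta=\gamma x_{\min}/B^2$ and $W_n=\exp\{\theta(U_n-\Lambda V-B)\}$. There are three cases.

- If $Q_n\le\Lambda V$, then $U_{n+1}\le\Lambda V+B$, so $W_{n+1}\le1$.
- If trial $n$ is irregular, then $W_{n+1}\le W_n$.
- Otherwise Lemma 3(a) applies. The increment $\zeta=U_{n+1}-U_n$ lies in an interval of length $B$ and has $E_n\zeta\le-\gamma x_{\min}/8$. Hoeffding's lemma [10] gives $E_ne^{\theta\zeta}\le\exp(\theta E_n\zeta+\theta^2B^2/8)\le1$, so $E_nW_{n+1}\le W_n$.

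Thus $E_n[W_{n+1}-W_n]\le1$ on every trial, and $W_2\le1$ by the first case. Summing over $2\le n\le\min\{N,j\}$ gives $EW_{\min\{N,j\}+1}\le EN$. Letting $j\to\infty$, Fatou's lemma gives $EW_{N+1}\le EN\le e^L$. By Jensen's inequality,
$$EU_{N+1}\le\Lambda V+B+L/\theta.$$
Together with (11), this proves (5). ∎

### C. Proof of Corollary 1

Condition (6) says that $8\beta b^2/(\gamma x_{\min})^2<\beta_0\log T$. Since $\gamma x_{\min}\le\epsilon\le1$, it also implies $\beta_0\log T>8$. As $L=O(\log T)$, we obtain
$$\Theta\le Kd\,(m+16\beta_0L\log T+3)=O(K\beta_0\log^2T),\qquad L=O(\beta_0\log^2T).$$
For $\delta\le1$ we have $B=O(1)$ and $\bar\delta=\Omega(\delta)$. So for $\beta\ge D^2$, the two bounds follow from (4) and (5).

With the stated tuning and large $T$, we have $\bar\delta=\delta$, and (5) becomes
$$T\cdot\mathrm{Vio}(T)\le-\Lambda\sqrt T+O(K\beta_0\log^2T).$$

For $1\le\beta<D^2$, use Proposition 2 below in place of Theorem 1. Horizons below its threshold $T_0$ are absorbed into the constants, since there $\mathrm{Regret}(T)\le r_{\max}(T_0+d)$ and $\mathrm{Vio}(T)\le\alpha$. ∎

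## Appendix

Theorem 1 does not depend on this appendix. Part A treats small $\beta$, and Part B justifies Remark 1.

### A. Small exploration parameters

When $\beta<D^2$, the confidence intervals may be too narrow. On a fixed instance, the initial exploration compensates for this.

**Proposition 2.** Fix an instance satisfying Assumption 1, and fix $\beta\ge1$ and $\beta_0>0$. There is a $T_0$, independent of $V$ and $\delta$, such that (4) and (5) hold for $T\ge T_0$ with the following changes: $\Theta=Kdm+O(1)$, the first term of (4) is doubled, and its square-root term is deleted.

*Proof.* We change $\phi$ and the definition of a regular trial, and then reuse Section V-B.

The sets $J_k=\{\lambda\in[0,\Lambda]:\ell_k(\lambda)=g(\lambda)\}$ are closed intervals, possibly empty, that cover $[0,\Lambda]$. Choose $\rho>0$ so that their distinct endpoints are at least $4\rho$ apart. Let $\phi$ equal $p$ on $[p-\rho,p+\rho]$ for each endpoint $p$, and interpolate linearly between these intervals. Set $\phi=0$ to their left and $\phi=\Lambda$ to their right.

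This $\phi$ is 2-Lipschitz, and it maps the open $\rho$-neighborhood of $J_k$ into $J_k$. On the compact remainder of $[0,\Lambda]$, the continuous function $g-\ell_k$ is positive. Hence there is an $\eta>0$ such that, for all $k$ and $\lambda\in[0,\Lambda]$,
$$\ell_k(\lambda)\ge g(\lambda)-\eta\quad\Longrightarrow\quad\ell_k(\phi(\lambda))=g(\phi(\lambda))\ge r^*. \tag{12}$$

Let $w^*=\min\{\gamma/(8b),\ \eta/(2a+2\Lambda b)\}$. Now call trial $n$ regular if $n>Km$ and
$$|\hat r_k(n)-r_k|\le aw^*,\qquad|\hat c_k(n)-c_k|\le bw^*\qquad\text{for all }k.$$
On such a trial, (8) holds with $w^*$ in place of $w_n$. Lemma 3(a) follows as before, and (12) gives $\Delta_n\le0$ also when $Q_n\le\Lambda V$.

It remains to bound the irregular time. For large $T$, all widths at trials $Km<n\le T^2$ are at most $w^*/2$, because $m/\log T\to\infty$. Apply (7) and its three counterparts with $w=w^*/2$, and sum over all arms and all $h\ge m$. The probability of any such deviation is $e^{-\Omega(m)}$, which is at most $1/T$ for large $T$. Also $P\{N>T^2\}=O(1/T)$, by Lemma 1 and Markov's inequality.

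Outside these two events, only the initial trials are irregular. The total duration never exceeds $\bar T$, so the expected irregular time is at most $Kdm+O(1)$.

Section V-B now applies. The Lipschitz constant 2 doubles the right side of (9), and the regular trials contribute at most zero to $\sum\Delta_nS_n$. ∎

### B. Two examples concerning the constants

Both examples use $\beta_0=1$, $V=\sqrt T$, $\delta=2\Lambda/\sqrt T$ and $r_{\max}=c_{\max}=x_{\min}=1$. The model parameters stay fixed as $T\to\infty$, so (6) eventually holds.

**Example 1 ($\beta=1$ does not give a uniform bound).** Let $K=2$, $d=1$, $X_{k,n}\equiv1$, $\alpha=\epsilon=1/2$ and $\beta=1$. For large $T$ the queue stays at zero. Put $\sigma=1/\sqrt{\log T}$. Arm 1 pays 33 with probability $1/33$ and 0 otherwise, so its reward has mean 1 and variance 32. Arm 2 always pays $1-\sigma$.

After initial exploration, each bonus $aw_k(n)$ is at most $2\sqrt{2\log(T+1)/m}\le3\sigma$. If the first $m$ rewards of arm 1 average less than $1-4\sigma$, that arm is therefore never chosen again.

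We use the moderate deviation theorem [6, Theorem 3.7.1]. For a fixed bounded distribution with variance $v>0$, the mean of $m$ independent samples falls more than $t$ below its expectation with probability $\exp\{-(1+o(1))mt^2/(2v)\}$, provided $t\to0$ and $mt^2\to\infty$. With $t=4\sigma$, this probability is $T^{-1/4+o(1)}$. Always playing arm 1 is feasible, so the regret is at least
$$\sigma(T-m)\,T^{-1/4+o(1)}=T^{3/4+o(1)}.$$

**Example 2 (The square-root term needs a factor $1/\epsilon$).** Let $K=3$, $d=R_{\max}=2$, $\beta=4$, $\alpha=3/4$ and $\epsilon\le1/8$. Put $\sigma=\sqrt{\log T/T}$. Take deterministic arms with durations $1/c_k$ and rewards $r_k/c_k$, where
$$(r_1,c_1)=(0,\alpha+\epsilon),\qquad(r_2,c_2)=(1,\alpha-\epsilon),\qquad(r_3,c_3)=(1,\alpha-\epsilon-\sigma).$$
Playing arm 1 until time $T/2+2$ and arm 2 thereafter is feasible, so $\mathrm{OPT}(T)\ge T/2-O(1)$.

Let $t_k$ be the time that $\pi^{\mathrm{on}}$ spends on arm $k$. For large $T$, Theorem 1 gives $\mathrm{Vio}(T)\le0$, which implies $\epsilon(t_1-t_2-t_3)\ge\sigma t_3-2$. The total reward is $t_2+t_3$, and $t_1+t_2+t_3\le T+2$. Hence
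$$\mathrm{Regret}(T)\ge\frac{\sigma t_3}{2\epsilon}-O(1/\epsilon).$$

The regret is $o(T)$, so eventually $t_2+t_3\ge T/3$. Suppose that $t_3<T/6$. At the last pull $n$ of arm 2, we then have $n>h_2(n)\ge T/12-1$. Comparing the indices of arms 2 and 3 gives
$$w_3(n)\le w_2(n)+\sigma=O\big(\sqrt{\log n/T}\big),$$
so $h_3(n)=\Omega(T)$. In either case $t_3=\Omega(T)$, with an absolute constant. The regret is therefore $\Omega(\sqrt{T\log T}/\epsilon)$ for all large $T$.
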